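# A STUDY ON THE COSINE APPROXIMATION THEOREM FOR PAVE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Update = Trained factor × Shared random factor.* The PAVE specification of Shi et al. (2026) compares two low-rank updates $B_1A$ and $B_2A$ through the factors $B_1$ and $B_2$ alone. Their main theorem bounds the resulting error in cosine similarity once width times depth is of order $\epsilon^{-2}\ln(4/\delta)$. This paper gives a proof of less than a page that quotes no concentration theorem. It rests on a difference-of-squares identity and one cancellation, and needs no Gaussian comparison, moment expansion or diagonalization. The conclusion is slightly stronger than the original, and the original condition on the rank is not used. The printed statement needs qualifications: it omits two assumptions made in its proof, and at extremely small failure probabilities its constant must depend on the rank. Counterexamples establish these points. A separate result covers factors that depend on $A$ through training.

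## 1 INTRODUCTION

*Update = Trained factor × Shared random factor.* Suppose that a model repository describes each model by a fine-tuning update $BA$, where the random factor $A$ is common to everyone. A user describes her task in the same way and asks for the update that makes the smallest angle with hers. The products are large, so the repository would like to compare only the small factors $B$. How much can this change the cosine, and how much probability theory does it take to find out?

Theorem 4 of Shi et al. (2026), their main quantitative result, answers the first question. Its proof applies a matrix Chernoff bound in each layer, adds the layers with a sub-Gaussian tail bound, polarizes, and distinguishes cases by sign. A shorter route is to quote the Hanson–Wright inequality, but that inequality contains the whole difficulty.

The proof given here does that work directly. For independent uniform vectors $X,Y$ and a symmetric matrix $H$,
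$$X^\top HX-Y^\top HY=\langle X-Y,\;H(X+Y)\rangle. \tag{1}$$
Given $X+Y$, the right side is a *linear* form in independent uniform variables, so its exponential moment is an explicit product. A suitable choice of $H$ then cancels the troublesome part of the variance term. The contributions are as follows:

- A complete elementary proof of the approximation theorem, with explicit constants (Theorem 2). The whole proof is in Appendix A.
- Counterexamples showing why the printed statement has to be qualified (Proposition 3).
- A version for factors trained after $A$ is drawn (Theorem 4). Neither this result nor the counterexamples are used in the main proof.

## 2 PROBLEM SETUP

This section fixes the notation and the statement to be proved. A *factor* is a nonzero tuple $B=(B^1,\dots,B^L)$ of real $m\times r$ matrices. The tuple $A=(A^1,\dots,A^L)$ consists of $r\times n$ matrices whose entries are all independent and uniform on $[-\sqrt{3s/n},\sqrt{3s/n}]$. Write $BA=(B^1A^1,\dots,B^LA^L)$. Inner products, cosines and the norm $\|\cdot\|$ are Euclidean after flattening, and $\|\cdot\|_{\rm op}$ is the operator norm. Rescaling $A$ changes no cosine, so take $s=1$.

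Put $\rho=\cos(B_1,B_2)$. Shi et al. assert that, with probability $1-\delta$,
$$\min\Big(\frac{\rho}{1+\epsilon},\frac{\rho}{1-\epsilon}\Big)-2\epsilon\;\le\;\cos(B_1A,B_2A)\;\le\;\max\Big(\frac{\rho}{1+\epsilon},\frac{\rho}{1-\epsilon}\Big)+2\epsilon, \tag{2}$$
when $nL=O(\epsilon^{-2}\ln(4/\delta))$ and the rank condition $36\|B^l\|^2\ln r\le\epsilon^2m$ holds in each layer. Their proof determines how this is to be read:

1. The condition on $nL$ is a lower bound with a sufficiently large constant.
2. The factors are *$c$-balanced*, as assumed in their Equation (36):
$$\sum_{l=1}^L\|B^l\|^4\le\frac cL\,\|B\|^4. \tag{3}$$
3. The factors are held fixed while $A$ is drawn. Their Step 2 uses this when it adds independent contributions from the layers.

Their proof also needs (3) for $B_1\pm B_2$. The proof below needs it only for $B_1$ and $B_2$.

## 3 METHODOLOGY

Section 3.1 presents the one estimate that is needed, and Section 3.2 states the approximation theorem. Section 3.3 records the other theorem of Shi et al., which is an identity.

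### 3.1 Cancellation of the Variance Term

Each column of $A$ contributes a quadratic form to $\langle B_1A,B_2A\rangle$. The following lemma controls one such form.

**Lemma 1.** *Let $X$ be uniform on $[-\sqrt3,\sqrt3]^r$ and let $N$ be a symmetric $r\times r$ matrix. Then*
$$\mathbb E\exp\big(X^\top NX-\operatorname{tr}N\big)\le\exp\big(18\kappa\|N\|^2\big)$$
*holds with $\kappa=1$ if $\|N\|_{\rm op}\le1/18$, and with $\kappa=4r$ for every $N$.*

Using (1) with $H=N$ would leave a variance term $\|NX\|^2$ in the exponent, and this is another quadratic form to control. The idea is to use $H=N+9N^2$ instead. The added term $9\|NX\|^2$ cancels the part of the variance that involves $X$, and Jensen's inequality removes $Y$. The matrix $N$ may be indefinite, so norms, inner products and both tails are handled together.

### 3.2 Approximation of Cosine Similarity

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and let $B_1,B_2$ be fixed $c$-balanced factors. Suppose that*
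$$nL\ge72\,\kappa\,c\,\epsilon^{-2}\ln(6/\delta) \tag{4}$$
*and that one of the following holds:*

- *(a) $\kappa=1$ and $n\ge18\ln(6/\delta)$;*
- *(b) $\kappa=1$ and $\|B_i^l\|^2\le\frac{2c}{\epsilon L}\|B_i\|^2$ for all $i,l$;*
- *(c) $\kappa=4r$.*

*Then, with probability at least $1-\delta$,*
$$|\cos(B_1A,B_2A)-\cos(B_1,B_2)|\le2\epsilon. \tag{5}$$

Inequality (5) implies (2), since $\rho$ lies between $\rho/(1+\epsilon)$ and $\rho/(1-\epsilon)$. For $\epsilon>1$, inequality (2) is trivial. Also $\ln(6/\delta)\le1.3\ln(4/\delta)$, so (4) has the asserted order.

Case (c) proves the theorem for every $\delta$ under the assumptions of the original proof. Cases (a) and (b) make the constant independent of the rank. For width $n=768$, case (a) covers every $\delta\ge10^{-17}$. Case (b) covers every $\delta$ when no layer is much heavier than the average. In particular, taking $c=L$ in (b) shows that $n\ge72\epsilon^{-2}\ln(6/\delta)$ suffices for arbitrary fixed factors.

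### 3.3 Order Consistency

Theorem 3 of Shi et al. says that cosine similarity and maximum mean discrepancy (MMD) rank models in the same way. In their linearized model, a parameter vector is a sum $\tau=\sum_z\phi(z)$ of per-sample gradients, and the kernel is $k(z,z')=\langle\phi(z),\phi(z')\rangle$. For $\tau\ne0$, their normalized embedding is $\mu=\|\tau\|^{-1}\sum_zk(z,\cdot)$. For a model $h$ and a user task $u$, bilinearity gives $\langle\mu_h,\mu_u\rangle=\cos(\tau_h,\tau_u)$ and $\|\mu_h\|=\|\mu_u\|=1$. Hence
$$\|\mu_h-\mu_u\|^2=2-2\cos(\tau_h,\tau_u).$$
This standard identity proves the claim, with MMD understood as the distance between the normalized embeddings.

## 4 ANALYSIS

This section examines the differences between Theorem 2 and the printed statement. The proofs are in Appendix B.

### 4.1 Balance and Rank

**Proposition 3.** *Let $\epsilon=1/8$. In each of the following cases there are fixed unit factors satisfying the rank condition, and a $\delta\in(0,1)$, such that $nL\ge C\epsilon^{-2}\ln(4/\delta)$ but (2) fails with probability greater than $\delta$:*

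- *(i) $C$ is arbitrarily large, $r=12$, and no balance is required;*
- *(ii) $r\ge12$ is any even number, $C=r/256$, and $B_1$, $B_2$, $B_1\pm B_2$ are all $37$-balanced.*

By (i), the balance assumption cannot be omitted. By (ii), the theorem with a rank-free constant for *all* $\delta$ is false under (3) alone, and the linear dependence on $r$ in Theorem 2(c) is optimal. The original proof loses this factor in its Equation (27). There the squared norm of a column of $A^l$ is bounded by $3s/n$, whereas the correct bound is $3sr/n$.

### 4.2 Trained Factors

In practice $B$ minimizes a loss that is a function of $BA$, so $B$ depends on $A$. A statement covering all minimizers must restrict $r$ in terms of $n$. To see this, let $r>n$ and choose unit vectors $z_l$ with $z_l^\top A^l=0$. If $B$ is a minimizer with $BA\ne0$, then so are the two factors with layers $B^l\pm t\,e_1z_l^\top$. Their updates are equal. Yet as $t\to\infty$ they become $2$-balanced and their cosine tends to $-1$.

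With such a restriction, any dependence on $A$ is allowed.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$ and $c\ge1$. Suppose that*
$$nL\ge576\,c\,\epsilon^{-2}\big(3rL+\ln(2/\delta)\big)\qquad\text{and}\qquad n\ge18\big(3r+\ln(2L/\delta)\big).$$
*Then, with probability at least $1-\delta$, inequality (5) holds simultaneously for all $c$-balanced $B_1,B_2$.*

## 5 RELATED WORK

Three lines of work bear on the proof. *Random projections* provide the setting, *quadratic forms* the relevant estimate, and *symmetrization* the technique.

**Random Projections.** The map $B\mapsto BA$ is a block diagonal Johnson–Lindenstrauss map. The elementary analyses of non-Gaussian projections by Achlioptas (2003) and Matoušek (2008) first bound the exponential moment of a squared linear form and then sum independent copies. Park et al. (2011) prove norm concentration for block diagonal maps, with an exponent governed by the spread of energy over the blocks. The role of balance is therefore known. Q. Shi et al. (2012) and Tadić et al. (2024) study angles and cosines under random projection. The present proof treats the inner product directly, without a preliminary estimate for squared linear forms.

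**Quadratic Forms.** The first assertion of Lemma 1 is a case of the Hanson–Wright inequality (Hanson and Wright, 1971), and its statement is not new. Rudelson and Vershynin (2013) prove that inequality using Bernstein's inequality for the diagonal, followed by decoupling, Gaussian comparison and diagonalization for the rest. Ziemann (2025) gives the simplest proof I know. It avoids decoupling, but retains the diagonal split, a coordinatewise Gaussian replacement, a chi-squared computation and a moment expansion. Skórski (2026) obtains sharp constants through Gaussian replacement and a delicate tilting lemma. These results cover unbounded variables, which the PAVE theorem does not need. For uniform entries, Step 1 of Appendix A replaces all of these steps.

**Symmetrization.** Identity (1) is the classical device for decoupling Gaussian chaos, where $X-Y$ and $X+Y$ are independent (see de la Peña and Giné, 1999). Inequalities such as (6) below, with the variance subtracted inside the exponential, are basic to self-normalized processes (de la Peña et al., 2004; Kuzborskij and Szepesvári, 2019). Absorbing a variance term into the quantity being bounded is familiar from the entropy method (Boucheron et al., 2003). What this paper adds is their combination with the substitution $H=N+9N^2$, which closes the argument in one step. I have not seen that argument elsewhere.

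## 6 CONCLUSION AND DISCUSSIONS

The PAVE approximation bound follows from one scalar exponential estimate and the inequalities of Jensen, Markov and Cauchy–Schwarz. The constants have not been optimized. Theorem 4 allows the worst possible dependence of $B$ on $A$, and particular training algorithms may permit larger ranks.

## REFERENCES

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31(3):1583–1614, 2003.

V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *arXiv:math/0410102*, 2004.

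D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Annals of Mathematical Statistics*, 42:1079–1083, 1971.

I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. *arXiv:1909.01931*, 2019.

J. Matoušek. On variants of the Johnson–Lindenstrauss lemma. *Random Structures & Algorithms*, 33(2):142–156, 2008.

J. Y. Park, H. L. Yap, C. J. Rozell, and M. B. Wakin. Concentration of measure for block diagonal matrices with applications to compressive signal processing. *IEEE Transactions on Signal Processing*, 59(12):5859–5875, 2011.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

H.-Y. Shi, Z.-H. Tan, Z.-C. Zhao, Y. Yu, and Z.-H. Zhou. A study on PAVE specification for learnware. 2026.

Q. Shi, C. Shen, R. Hill, and A. van den Hengel. Is margin preserved after random projection? *arXiv:1206.4651*, 2012.

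M. Skórski. A sharp Hanson–Wright inequality by diagonal tilting. *arXiv:2612.51047*, 2026.

T. Tadić, C. Becker, and J. Neville. Node similarities under random projections: limits and pathological cases. *arXiv:2404.10148*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

I. Ziemann. An elementary proof of the Hanson–Wright inequality. *arXiv:2509.00881*, 2025.

## A DETAILS ON THE APPROXIMATION THEOREM

*Proof of Lemma 1 and Theorem 2.* The three steps treat one column, all columns, and the cosine.

**Step 1: one column (Lemma 1).** Let $Y$ be an independent copy of $X$, and put $S=X+Y$ and $D=X-Y$. Given $S$, the coordinates $D_i$ are independent and uniform on $[-b_i,b_i]$, where $b_i=2\sqrt3-|S_i|$. Comparing power series gives $\sinh(u)/u\le e^{u^2/6}$, so for every vector $h$,
$$\mathbb E\big[e^{\langle D,h\rangle}\mid S\big]=\prod_i\frac{\sinh(b_ih_i)}{b_ih_i}\le e^{2\|h\|^2}.$$
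Taking $h=HS$ with $H=N+9N^2$ yields
$$\mathbb E\exp\big(\langle D,HS\rangle-2\|HS\|^2\big)\le1. \tag{6}$$
Suppose $\|N\|_{\rm op}\le1/18$, so that $\|I+9N\|_{\rm op}\le3/2$. This and (1) give
$$\begin{aligned}
2\|HS\|^2&\le\tfrac92\|NS\|^2\le9\|NX\|^2+9\|NY\|^2,\\
\langle D,HS\rangle&=X^\top NX-Y^\top NY+9\|NX\|^2-9\|NY\|^2.
\end{aligned}$$
The terms $9\|NX\|^2$ cancel in (6), leaving
$$\mathbb E\exp\big(X^\top NX-Y^\top NY-18\|NY\|^2\big)\le1.$$
Since $\mathbb EYY^\top=I$, Jensen's inequality in $Y$ proves the lemma with $\kappa=1$, and hence with $\kappa=4r$. If instead $\|N\|_{\rm op}>1/18$, the bound with $\kappa=4r$ holds pointwise: $X^\top NX-\operatorname{tr}N\le(3r+r)\|N\|_{\rm op}\le72r\|N\|^2$.

**Step 2: all columns.** Scale so that $\|B_1\|=\|B_2\|=1$, and put $x=\ln(6/\delta)$. Fix $U,V\in\{B_1,B_2\}$ and a sign. Let $N_l$ be the symmetric part of $\pm\frac{2x}{\epsilon n}(U^l)^\top V^l$. The columns $X_{lj}$ of the matrices $\sqrt nA^l$ are independent copies of $X$, and
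$$Z:=\pm\frac{2x}{\epsilon}\big(\langle UA,VA\rangle-\langle U,V\rangle\big)=\sum_{l=1}^L\sum_{j=1}^n\big(X_{lj}^\top N_lX_{lj}-\operatorname{tr}N_l\big).$$
Since $\|N_l\|\le\frac{2x}{\epsilon n}\|U^l\|\|V^l\|$, Cauchy–Schwarz, (3) and (4) give
$$n\sum_l\|N_l\|^2\le\frac{4x^2c}{\epsilon^2nL}\le\frac{x}{18\kappa}.$$
Lemma 1 applies to each $N_l$ with the stated $\kappa$. Indeed, case (a) gives $\|N_l\|^2\le\frac{x}{18n}\le18^{-2}$, case (b) gives $\|N_l\|\le\frac{4xc}{\epsilon^2nL}\le\frac1{18}$, and case (c) needs no check. By independence $\mathbb Ee^Z\le e^x$, so Markov's inequality gives $\Pr(Z>2x)\le e^{-x}=\delta/6$.

There are three pairs and two signs. Hence, with probability at least $1-\delta$,
$$|\langle B_iA,B_jA\rangle-\langle B_i,B_j\rangle|\le\epsilon\qquad\text{for all }i,j\in\{1,2\}. \tag{7}$$

**Step 3: the cosine.** Under (7), the product $p=\|B_1A\|\|B_2A\|$ lies in $[1-\epsilon,1+\epsilon]$. Put $\gamma=\cos(B_1A,B_2A)$, so that $\gamma p=\langle B_1A,B_2A\rangle$. Then
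$$|\gamma-\rho|\le|\gamma|\,|1-p|+|\gamma p-\rho|\le2\epsilon.\qquad\square$$

## B DETAILS ON THE ANALYSIS

*Proof of Proposition 3.* Let $r=2k$ with $k\ge6$, and take $m=n\ge2304\ln r$. The rank condition then holds for all unit factors. Let $v_1,v_2\in\mathbb R^r$ be the normalized indicator vectors of the first and last $k$ coordinates. Put $w_1=6/k$ and $w_l=(1-w_1)/(L-1)$ for $l\ge2$, and define
$$B_1^l=\sqrt{w_l/2}\,(e_1v_1^\top+e_2v_2^\top),\qquad B_2^l=\sqrt{w_l/2}\,(e_1v_1^\top-e_2v_2^\top).$$
These factors are orthonormal, so (2) asserts that $|\cos(B_1A,B_2A)|\le1/4$. Direct computation gives
$$\cos(B_1A,B_2A)=\frac{q_1-q_2}{q_1+q_2},\qquad q_i=\sum_lw_l\|v_i^\top A^l\|^2,$$
where $q_1,q_2$ are independent with mean $1$.

An entry of $A$ exceeds $1/\sqrt n$ with probability $(\sqrt3-1)/(2\sqrt3)>1/5$. If every entry in the first $k$ rows of $A^1$ does so, then $q_1\ge w_1k=6$. By Markov's inequality, $q_2\le2$ with probability at least $1/2$. So the cosine is at least $1/2$ with probability greater than $\delta:=5^{-kn}/2$.

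Since $\ln(4/\delta)=\ln8+kn\ln5\le rn$, the condition on $nL$ holds with $C=L/(64r)$. For (i), take $k=6$ and let $L$ grow. For (ii), take $L=k^2$, which gives $C=r/256$ and $\sum_lw_l^2\le36/L+1/L$. In each of $B_1$, $B_2$ and $B_1\pm B_2$, layer $l$ carries the fraction $w_l$ of the squared norm, so all four are $37$-balanced. $\square$

*Proof of Theorem 4.* This combines Lemma 1 with the standard net argument (Vershynin, 2018, Chapter 4). Put $G_l=A^l(A^l)^\top-I$ and $g_l=\|G_l\|_{\rm op}$. For a unit vector $v$ and $0<t\le4$, apply Lemma 1 with $N=\pm\frac t{72}vv^\top$ to the $n$ columns of $\sqrt nA^l$. Markov's inequality gives
$$\Pr\big(|v^\top G_lv|>t/2\big)\le2e^{-nt^2/144+nt^2/288}=2e^{-nt^2/288}.$$
A maximal $1/4$-separated subset of the unit sphere has at most $9^r$ points, by comparison of volumes. Approximating an extremal eigenvector by one of them gives $g_l\le\max_v|v^\top G_lv|+g_l/2$, with the maximum over that subset. Therefore
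$$\Pr(g_l>t)\le2\cdot9^re^{-nt^2/288}\qquad(0<t\le4). \tag{8}$$

By (8) with $t=4$ and the second hypothesis, all $g_l\le4$ except with probability $\delta/2$. Next put $W_l=\exp(n\min(g_l,4)^2/576)$. By (8), $\Pr(W_l>u)\le2\cdot9^ru^{-2}$ for $u>1$, so $\mathbb EW_l\le1+2\cdot9^r\le e^{3r}$. Independence, Markov's inequality and the first hypothesis give
$$\Pr\Big(\sum_l\min(g_l,4)^2>\frac{\epsilon^2L}c\Big)\le\exp\Big(3rL-\frac{\epsilon^2nL}{576c}\Big)\le\frac\delta2.$$

Thus $\sum_lg_l^2\le\epsilon^2L/c$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz shows that all $c$-balanced unit factors $U,V$ satisfy
$$|\langle UA,VA\rangle-\langle U,V\rangle|\le\sum_lg_l\|U^l\|\|V^l\|\le\Big(\frac cL\sum_lg_l^2\Big)^{1/2}\le\epsilon.$$
This is (7) for all such pairs at once, and Step 3 of Appendix A gives (5). $\square$
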